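\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Dd}{\Delta_{\mathrm{det}}}
\newcommand{\De}{\Delta_{\mathrm{est}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\TV}{TV}

\title{Near-minimax Regret for Multi-task Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
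\maketitle

\begin{abstract}
We study the optimization of Lipschitz scalarizations of an unknown function with $n$ outputs, or tasks, that has bounded norm in the reproducing kernel Hilbert space of a multi-task kernel. With one task, the minimax regret over $T$ rounds is $\sqrt{T\gamma}$ up to logarithms, where $\gamma$ is the maximum information gain. We show that with many tasks it can be polynomially smaller, because checking an estimate of an $n$-vector takes about $\sqrt n$ times fewer samples than producing it. We give an algorithm that exploits this, and bound its regret for general multi-task kernels. For a Mat\'ern kernel multiplied by an arbitrary task similarity matrix, we prove a lower bound that matches up to logarithms, jointly in the horizon, the number of tasks, the spectrum of the matrix, the norm bound and the noise level. For unrelated tasks with smoothness $\nu$ in dimension $d$ and $T\ge n$, the minimax regret is $n^{\frac{\nu}{4\nu+2d}}T^{\frac{\nu+d}{2\nu+d}}+n^{\frac{2\nu+d}{4\nu+4d}}T^{\frac{2\nu+3d}{4\nu+4d}}$ up to logarithms, whereas $\sqrt{T\gamma}$ has order $n^{1/2}T^{\frac{\nu+d}{2\nu+d}}$.
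\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for a good input to an expensive experiment by modelling its response with a kernel. Often one experiment returns many measurements, such as the effects of a drug on a panel of targets, and the user combines them through a scalarization function. Drawing the scalarization at random lets the search cover different parts of the Pareto front \citep{paria}. A multi-task kernel then expresses both the smoothness of each measurement and the similarity between measurements.

\citet{cg} analyzed this model in the frequentist setting. Their algorithm MT-KB has regret $\tilde O(\gamma_{nT}\sqrt T)$, where $\gamma_{nT}$ is the maximum information gain of the multi-task kernel. They conjectured that the dependence on $T$ is tight, and asked whether the dependence on the inter-task structure is optimal. The single-task theory suggests that the right answer should be $\sqrt{T\gamma_{nT}}$. We show that even this is too large. Our contributions are the following.

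\begin{itemize}
\item We develop the multi-task fit-and-certify algorithm (MT-FC). It estimates the objective from one part of its data and measures the error of the estimate on the remainder. The precision of this measurement depends on the Frobenius norm of a covariance matrix, while the error of a linear estimate depends on its trace.

\item For a general multi-task kernel, we bound the regret by the sum of an estimation cost and a detection cost (Theorem~\ref{thm:regret}). Up to logarithms of $T$ and of a covering number, the sum is at most $\sqrt{T\gamma_{nT}}$, and it can be smaller by a power of $n$.

\item For the kernel $k(x,x')B$, with $k$ Mat\'ern and $B$ any positive semi-definite (p.s.d.) matrix, we show that both costs are unavoidable. This determines the minimax regret up to logarithms in every parameter regime (Theorem~\ref{thm:minimax}), and answers the question of \citet{cg} for these kernels. Table~\ref{tab} gives an example.
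\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Constant regularizer & Best regularizer\\
\midrule
MT-KB \citep{cg} & $n^{1/2}T^{5/6}$ & $n^{1/4}T^{3/4}$\\
Single-task methods, adapted (Prop.~\ref{prop}) & $n^{1/2}T^{2/3}$ & $n^{1/3}T^{2/3}$\\
MT-FC and the lower bound (Thm.~\ref{thm:minimax}) & \multicolumn{2}{c}{$n^{1/6}T^{2/3}+n^{3/8}T^{5/8}$}\\
\bottomrule
\end{tabular}
\caption{Regret bounds up to logarithms for $B=I_n$, Mat\'ern smoothness $\nu=d$, and $T\ge n$.}
\label{tab}
\end{table}

\textbf{Related work.} For one task, regret $\tilde O(\sqrt{T\gamma_T})$ is attained by \citet{valko}, \citet{camilleri}, \citet{salgia} and \citet{batches}. It is nearly optimal for Mat\'ern and squared exponential kernels \citep{scarlett}, and \citet{ma} prove a corresponding lower bound for every non-constant continuous scalar kernel. \citet{whitehouse} show the benefit of tuning the regularizer. For vector outputs, the recent analyses of \citet{wang} and \citet{huang} retain the product of a confidence radius and a sum of variances that appears in \citet{cg}. \citet{sessa} study a different model, in which one task is observed per round, and \citet{cascade} prove lower bounds for compositions observed without noise. We know of no earlier matching bounds in $n$ or $B$ for the present problem.

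Several of our tools have precedents. The gap between testing and estimation is classical \citep{ingster}. It underlies confidence balls whose radius is estimated from a second sample \citep{robins}, and it has been used in bandit clustering \citep{thuot}. Our linear weights follow the optimal recovery approach of \citet{donoho}, and our fitted estimate adapts the leave-one-out idea of \citet{forster}. Elimination and design with random contexts appear in \citet{ruan} and \citet{zanette}. The advantage of sampling where the residual is large is known in noise-free kernel interpolation \citep{wenzel}. Our lower bound combines bump functions \citep{scarlett} with the mixture method \citep{ingster} and soft covering \citep{wyner}.

\section{Problem statement}

Let $\cX\subset\R^d$ be compact and let $f:\cX\to\R^n$ be unknown. In round $t$, a weight $\lambda_t\sim P_\lambda$ is drawn independently of the past. The learner sees it, chooses $x_t\in\cX$, possibly with fresh randomness, and observes $y_t=f(x_t)+\epsilon_t$. Conditionally on the past, $\lambda_t$ and the learner's choice, the noise is $\sigma$-sub-Gaussian: $\E\exp\ip{a}{\epsilon_t}\le\exp(\sigma^2\norm a^2/2)$ for all $a\in\R^n$. We write $\norm\cdot$ for Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$.

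\paragraph{Performance metric} The scalarizations $s_\lambda:\R^n\to\R$ are known, measurable in $\lambda$, and $L$-Lipschitz. The cumulative regret is
\[
R(T)=\sum_{t=1}^Tr_t,\qquad r_t=\max_{x\in\cX}s_{\lambda_t}(f(x))-s_{\lambda_t}(f(x_t)).
\]
\citet{cg} average each term over $\lambda_t$. Our upper bounds also hold, by the same proofs, for $\sum_t\bar r_t$, where $\bar r_t$ is the expectation of $r_t$ given the first $t-1$ rounds.

\paragraph{Regularity assumptions} Let $\Gamma:\cX\times\cX\to\R^{n\times n}$ be a continuous multi-task kernel, with reproducing kernel Hilbert space (RKHS) $\cH_\Gamma$. Let $\Gamma_x^\top:\cH_\Gamma\to\R^n$ denote evaluation at $x$, so that $\Gamma(x,x')=\Gamma_x^\top\Gamma_{x'}$. We assume $\norm f_\Gamma\le b$, put $\kappa=\max_x\norm{\Gamma(x,x)}$, and take $b,\sigma,\kappa>0$. Then $\norm{f(x)}\le b\sqrt\kappa$.

By compactness there is a finite set $\cZ\subset\cX$ such that every $x$ has some $z\in\cZ$ with $\norm{\Gamma_x-\Gamma_z}\le\sqrt\kappa/T$. For a confidence level $\delta\in(0,1]$ we put
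\[
\ell=\log(21\,T|\cZ|/\delta)>3.
\]
If $x\mapsto\Gamma_x$ is H\"older continuous, one can take $\ell=O(d\log(2T)+\log(1/\delta))$.

\paragraph{Information gain} For a sequence $S=(x_1,\dots,x_N)$, let $\Phi_S:\cH_\Gamma\to\R^{nN}$ stack the evaluations at its points, let $G_S=\Phi_S\Phi_S^\top$, and let $Y_S$ stack the observed outputs. For $\eta>0$, the ridge covariance after these $N$ points is
\[
\Gamma_N(x,x)=\Gamma(x,x)-\Gamma_x^\top\Phi_S^\top(G_S+\eta I)^{-1}\Phi_S\Gamma_x.
\]
With suprema over sequences of length $T$, define
\[
\gamma_{nT}=\sup\tfrac12\log\det(I+G_S/\eta),\qquad W_T=\sup\sum_{t=1}^T\norm{\Gamma_t(x_t,x_t)}\le2\eta\gamma_{nT}.
\]
Theorem 2 of \citet{cg} bounds the regret of MT-KB by a constant times
\begin{equation}\label{eq:old}
L\sqrt{(1+\kappa/\eta)\,T\,W_T\,\big[b^2+\sigma^2(\gamma_{nT}+\log(1/\delta))/\eta\big]}.
\end{equation}

\section{Our approach}

Suppose that one point is queried $N$ times under Gaussian noise. The sample mean has squared error about $\sigma^2n/N$. Yet we can tell whether a given vector is close to the true value down to squared distance about $\sigma^2\sqrt n/N$. In an RKHS ball the distinction matters. There are many places where a narrow peak could be, and all must be checked, but the norm constraint allows only a few peaks to exist, and only these must be estimated. We therefore use different estimates for the two purposes. Ties are broken by fixed rules throughout.

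\subsection{Two estimates of the objective}

\paragraph{An estimate for detection} For a sequence $S$ of $N$ points, define
\begin{equation}\label{eq:rho}
\rho(x\mid S)^2=\min_{A\in\R^{n\times nN},\ \norm A\le1}\Big\{b^2\norm{\Gamma_x^\top-A\Phi_S}^2+\sigma^2\norm{AA^\top}_F\Big\},
\end{equation}
and let $h_S(x)=AY_S$ for a minimizer $A$. For empty $S$ the value is $b^2\norm{\Gamma(x,x)}$. The first term bounds the squared bias. The second can be $\sqrt n$ times smaller than the variance $\sigma^2\tr AA^\top$, so $h_S$ has little bias but may be very noisy. Adding points to $S$ cannot increase $\rho$, since $A$ can be padded with zeros. The \emph{detection cost} is
\[
\cD_T=\sup_{x_1,\dots,x_T}\sum_{t=1}^T\rho(x_t\mid x_1,\dots,x_{t-1})\ \ge\ b\sqrt\kappa.
\]

\paragraph{An estimate for fitting} Let $\rk_\eta(G)$ count the eigenvalues of $G$ that exceed $\eta$. The \emph{estimation cost} is $\sqrt{T\cE_T}$, where
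\[
\cE_T=\sup_{|S|\le T}\ \min_{\eta\ge0}\big\{\eta b^2+\sigma^2\rk_\eta(G_S)\big\}.
\]
To estimate $f(x)$, append $x$ to $S$ to form $\bar S$. Take the smallest $\eta$ attaining the inner minimum for $G_{\bar S}$, and let $P$ be the orthogonal projection onto the eigenvectors of $G_{\bar S}$ with eigenvalues above $\eta$. With $P_{N+1}$ denoting the last $n$ rows of $P$, set
\[
g_S(x)=P_{N+1}\begin{pmatrix}Y_S\\h_S(x)\end{pmatrix}.
\]

\paragraph{A certified radius} Given a vector $v\in\R^n$ and two further samples $S',S''$, put $\rho=\max\{\rho(x\mid S'),\rho(x\mid S'')\}$ and
\begin{equation}\label{eq:w}
\hat w(x,v)=\sqrt{\max\{0,\ip{h_{S'}(x)-v}{h_{S''}(x)-v}\}}+3(1+\sqrt{2\ell})\rho.
\end{equation}

\subsection{Algorithm: Multi-task fit-and-certify (MT-FC)}

The algorithm keeps a ball with centre $c(x)$ and radius $w(x)$ around each value $f(x)$, and a set $\cA_e(\lambda)$ of plausible maximizers for each weight. Uniform sampling from a set makes the radii small on average over that set. To make all of them small, the algorithm repeatedly halves the set, keeping the points with the largest radii. Since the radii measure actual errors, this sends samples to the places where the fit is poor.

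\begin{algorithm}[h]
\caption{Multi-task fit-and-certify (MT-FC)}
\begin{algorithmic}
\STATE \textbf{Require:} $\Gamma$, $b$, $\sigma$, $L$, scalarizations $s_\lambda$, net $\cZ$, budget $T$, confidence $\delta$
\STATE Set $J=\lceil\log_2|\cZ|\rceil+1$, $Q=\lceil\log_2(3T/\delta)\rceil$, $c\equiv0$, $w\equiv b\sqrt\kappa$, $\cA_1(\lambda)\equiv\cZ$
\FOR{epoch $e=1,2,\dots$, with $N_e=2^{e-1}$, until $T$ rounds have been played}
\FOR{stage $j=J-1,\dots,0$}
\STATE Let $U_j(\lambda)$ be the $\min\{2^j,|\cA_e(\lambda)|\}$ points of $\cA_e(\lambda)$ with the largest $w$
\FOR{block $1,\dots,Q$, with $U_j$ held fixed}
\STATE For $3N_e$ rounds, query a uniformly random point of $U_j(\lambda_t)$
\STATE Split these rounds, in order, into samples $S,S',S''$ of size $N_e$
\STATE For each $x\in\cZ$ with $\hat w(x,g_S(x))<w(x)$, set $c(x)=g_S(x)$ and $w(x)=\hat w(x,g_S(x))$
\ENDFOR
\ENDFOR
\STATE Let $\cA_{e+1}(\lambda)$ consist of the $x\in\cA_e(\lambda)$ with
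\[
s_\lambda(c(x))+Lw(x)\ge\max_{z\in\cA_e(\lambda)}\{s_\lambda(c(z))-Lw(z)\}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity} The sets $\cA_e(\lambda_t)$ are computed on demand from the balls stored at the ends of earlier epochs. Problem \eqref{eq:rho} is convex and depends only on the kernel matrix of $(S,x)$. A block requires $3|\cZ|$ such problems and $|\cZ|$ eigendecompositions of size $n(N_e+1)$. The net is in general exponentially large in $d$.

\section{Theoretical results}

Our first result says that \eqref{eq:w} is a valid radius and exceeds the actual error only slightly. The number of tasks does not appear in it explicitly. All proofs are in the appendix.

\begin{theorem}[Multi-task error certificate]\label{thm:cert}
Fix $x,v,S',S''$. Suppose that the stacked noise on $S'$ is $\sigma$-sub-Gaussian and that, conditionally on it, so is the stacked noise on $S''$. With probability at least $1-7e^{-\ell}$,
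\[
\norm{f(x)-v}\le\hat w(x,v)\le\norm{f(x)-v}+8\sqrt\ell\,\max\{\rho(x\mid S'),\rho(x\mid S'')\}.
\]
\end{theorem}

\subsection{Regret bounds}

In this subsection $C$ denotes a universal constant.

\begin{theorem}[Cumulative regret of MT-FC]\label{thm:regret}
For every continuous multi-task kernel, with probability at least $1-\delta$,
\[
R(T)\le CL\big(\ell^{3/2}\sqrt{T\cE_T}+\ell^{9/2}\,\cD_T\big).
\]
\end{theorem}

Bounding the Frobenius norm by the trace discards the main advantage of the algorithm, but gives a direct comparison with \eqref{eq:old}.

\begin{corollary}[Information gain bound]\label{cor}
On the same event, simultaneously for all $\eta>0$,
\[
R(T)\le CL\ell^{9/2}\sqrt{T\big[b^2\big(\eta+(1+\kappa/\eta)W_T\big)+\sigma^2\gamma_{nT}\big]}.
\]
\end{corollary}

The product $W_T\gamma_{nT}$ has become a sum. This much can also be obtained, with fewer logarithms, by adapting the maximum-variance elimination of \citet{batches}. We record the adaptation as the benchmark that existing methods reach.

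\begin{proposition}[Elimination with ridge estimates]\label{prop}
For each $\eta>0$ there is an algorithm such that, with probability at least $1-\delta$,
\[
R(T)\le CL\sqrt{(1+\kappa/\eta)\,T\big[(b^2+\sigma^2\ell/\eta)W_T+\sigma^2\gamma_{nT}\big]}+CL\ell^2b\sqrt\kappa.
\]
\end{proposition}

Proposition~\ref{prop} can be preferable when the information gain per task is polylogarithmic, as for the squared exponential kernel. For Mat\'ern kernels, Theorem~\ref{thm:regret} improves on it polynomially, as we show next.

\subsection{Inter-task structure in the minimax regret}

Let $\cX=[0,1]^d$ and $\Gamma(x,x')=k(x,x')B$. Here $k$ is a Mat\'ern kernel of smoothness $\nu>0$ with $k(x,x)=1$, and $B\ne0$ is p.s.d.\ with eigenvalues $\xi_1\ge\dots\ge\xi_n$. Put $p=2\nu/d$ and, with maxima over $r\in[n]$ and integers $m\ge1$,
\begin{equation}\label{eq:rates}
\Dd^2=\max_{r,m}\min\Big\{\frac{b^2\xi_r}{m^{p}},\frac{\sigma^2m\sqrt r}{T}\Big\},\qquad
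\De^2=\max_{r,m}\min\Big\{\frac{b^2\xi_r}{m^{1+p}},\frac{\sigma^2mr}{T}\Big\}.
\end{equation}
The minimax regret is $R^*(T)=\sup\inf\sup\E R(T)$. The outer supremum is over $L$-Lipschitz scalarizations and $P_\lambda$. The infimum is over algorithms, which know these. The inner supremum is over $\norm f_\Gamma\le b$ and $\sigma$-sub-Gaussian noise.

\begin{theorem}[Minimax regret]\label{thm:minimax}
There are $c,C>0$, depending only on $k$ and $d$, such that for all $n,T,B,b,\sigma,L$,
\[
c\,\Psi\le R^*(T)\le C\log^7(enT)\,\Psi,\qquad
\Psi=L\Big(T\Dd+T\De+b\sqrt{\xi_1}\max\{1,T^{1-\nu/d}\}\Big).
\]
MT-FC attains the upper bound. The lower bound holds with Gaussian noise and a single convex, strictly monotone scalarization.
\end{theorem}

The three terms are the costs of finding one hidden peak, of comparing many visible peaks, and of optimizing without noise. For $\alpha,\beta,q>0$, the quantity $\max_m\min\{\alpha m^{-q},\beta m\}$ is within a factor two of $\min\{\alpha,\alpha^{1/(1+q)}\beta^{q/(1+q)}\}$. Hence
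\begin{align*}
\Dd&\asymp\max_r\min\Big\{b\sqrt{\xi_r},\ (b^2\xi_r)^{\frac d{4\nu+2d}}(\sigma^2\sqrt r/T)^{\frac\nu{2\nu+d}}\Big\},\\
\De&\asymp\max_r\min\Big\{b\sqrt{\xi_r},\ (b^2\xi_r)^{\frac d{4\nu+4d}}(\sigma^2r/T)^{\frac{2\nu+d}{4\nu+4d}}\Big\}.
\end{align*}

For unrelated tasks, take $B=I_n$, $b=\sigma=L=1$ and $T\ge n$. Then
\[
\Psi\asymp n^{\frac{\nu}{4\nu+2d}}\,T^{\frac{\nu+d}{2\nu+d}}+n^{\frac{2\nu+d}{4\nu+4d}}\,T^{\frac{2\nu+3d}{4\nu+4d}}.
\]
The first term dominates once $T\ge n^{1+p+p^2/2}$, and its exponent of $n$ is always below $1/4$. By comparison, $\gamma_{nT}\asymp nT^{d/(2\nu+d)}$ for $\eta=1$ \citep[see][Table 1]{ma}, so $\sqrt{T\gamma_{nT}}$ has exponent $1/2$. The general lower bound of \citet{ma} therefore has no multi-task analogue that is uniform in $n$. Proposition~\ref{prop} with its best choice $\eta\asymp n$ has exponent $\nu/(2\nu+d)$, twice the correct one.

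For related tasks and long horizons, $B$ enters $\Psi$ only through $\max_rr^\nu\xi_r^d$. In the main example of \citet{cg}, $\xi_1=1$ and all other eigenvalues equal a dissimilarity parameter $\omega\in[0,1]$. The long-horizon rate is then the single-task rate multiplied by $\max\{1,\omega^dn^\nu\}^{1/(4\nu+2d)}$.

\section{Concluding remarks}

With many tasks, regret is governed by separate detection and estimation costs, which the information gain does not distinguish. The improvement over single-task techniques lies in the dependence on $n$ and $B$; for $n=1$ the known bounds have fewer logarithms than ours. The lower bound covers separable kernels of Sobolev type, and a characterization for all multi-task kernels remains open. It also concerns the hardest Lipschitz scalarization, and special families such as linear or Chebyshev scalarizations can be easier. We have not run experiments, and reducing the logarithmic factors and the computational cost would be needed for a practical method.

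\appendix
\begin{center}\Large Appendix\end{center}

\section{Multi-task concentration}

\subsection{The error certificate (Proof of Theorem~\ref{thm:cert})}

Let $u=f(x)-v$, and let $A',A''$ be the minimizers in \eqref{eq:rho}. Write
\[
h_{S'}(x)-v=u+\beta'+Z',\qquad h_{S''}(x)-v=u+\beta''+Z'',
\]
where the biases $\beta',\beta''$ have norm at most $\rho$ and $Z',Z''$ are the weighted noises. With $\Sigma'=\sigma^2A'A'^\top$ we have $\E e^{\ip a{Z'}}\le e^{a^\top\Sigma'a/2}$ and $\norm{\Sigma'}\le\norm{\Sigma'}_F\le\rho^2$. The same holds for $Z''$ and $\Sigma''$, conditionally on $Z'$.

Let $g$ be an independent standard Gaussian vector, $\theta=\pm1/(2\rho^2)$, and $V=\Sigma''^{1/2}\Sigma'\Sigma''^{1/2}$. (The case $\rho=0$ is trivial.) Then $\tr V\le\norm{\Sigma'}_F\norm{\Sigma''}_F\le\rho^4$, and
\begin{align*}
\E e^{\theta\ip{Z'}{Z''}}&\le\E e^{\theta^2Z'^\top\Sigma''Z'/2}=\E e^{\theta\ip{\Sigma''^{1/2}g}{Z'}}\le\E e^{\theta^2g^\top Vg/2}\\
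&=\det(I-\theta^2V)^{-1/2}\le(1-\theta^2\tr V)^{-1/2}<3/2.
\end{align*}
So $|\ip{Z'}{Z''}|\le2\ell\rho^2$ except with probability $3e^{-\ell}$. Each of $|\ip{Z'}{u+\beta''}|$ and $|\ip{Z''}{u+\beta'}|$ is at most $\sqrt{2\ell}\rho(\norm u+\rho)$ except with probability $2e^{-\ell}$.

Let $q$ be the inner product in \eqref{eq:w} and $\tau=(1+\sqrt{2\ell})\rho$. Outside these three events, expanding $q$ gives
\[
\big|q-\norm u^2\big|\le2\rho\norm u+\rho^2+2\sqrt{2\ell}\rho(\norm u+\rho)+2\ell\rho^2=2\tau\norm u+\tau^2.
\]
Thus $(\norm u-\tau)^2-2\tau^2\le q\le(\norm u+\tau)^2$, which implies
\[
\norm u\le\sqrt{\max\{q,0\}}+3\tau\le\norm u+4\tau.
\]
Finally, $\tau\le2\sqrt\ell\rho$ because $\ell>3$. \qed

\subsection{Average error under a random design}

\begin{lemma}\label{lem:fit}
Let $S$ consist of $N$ independent draws from a distribution $\pi$ on $\cZ$, where $1\le N<T$. Suppose that the stacked noise is $\sigma$-sub-Gaussian given $S$. There is a function $\zeta\ge0$, determined by $f$, $S$ and $Y_S$, such that $\norm{g_S(x)-f(x)}\le\zeta(x)+\rho(x\mid S)$ for all $x$ and, for an independent $x\sim\pi$,
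\[
\E\zeta(x)^2\le2\cE_T/N,\qquad\E\rho(x\mid S)\le\cD_T/N.
\]
\end{lemma}

\begin{proof}
For independent draws from $\pi$, monotonicity of $\rho$ shows that $\E\rho(x_t\mid x_1,\dots,x_{t-1})$ is non-increasing in $t$. The first $N+1$ terms sum to at most $\cD_T$, which gives the second bound.

Let $E$ be the stacked noise, $A$ the minimizer in \eqref{eq:rho}, $\beta=A\Phi_Sf-f(x)$ and $F=\Phi_{\bar S}f$. Then
\[
g_S(x)-f(x)=-[(I-P)F]_{N+1}+P_{N+1}\begin{pmatrix}E\\AE\end{pmatrix}+P_{N+1}\begin{pmatrix}0\\\beta\end{pmatrix},
\]
where $[\cdot]_{N+1}$ is the last block. The third term has norm at most $\rho(x\mid S)$. Let $\zeta(x)$ be the norm of the sum of the other two. Since $\norm A\le1$, the vector $(E,AE)$ has conditional mean zero and covariance at most $2\sigma^2I$. Hence
\[
\E[\zeta(x)^2\mid\bar S]\le\norm{[(I-P)F]_{N+1}}^2+2\sigma^2\norm{P_{N+1}}_F^2.
\]
The points of $\bar S$ are exchangeable, and permuting them permutes the blocks of $F$ and $P$ in the same way. Averaging over the $N+1$ blocks gives
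\[
\E\zeta(x)^2\le\frac1{N+1}\E\big[\norm{(I-P)F}^2+2\sigma^2\tr P\big].
\]
To finish, note that $\norm{(I-P)F}^2\le b^2\norm{(I-P)G_{\bar S}(I-P)}\le\eta b^2$ and $\tr P=\rk_\eta(G_{\bar S})$.
\end{proof}

\section{Regret analysis for general kernels}

\subsection{Regret bound for MT-FC (Proof of Theorem~\ref{thm:regret})}

\paragraph{Validity of the balls} Condition on the history before a block of stage $j$ in epoch $e$, and write $N=N_e$. The queries of the block are independent, with the law $\pi$ of a uniform point of $U_j(\lambda)$, $\lambda\sim P_\lambda$. The weights and random draws after round $t$ are independent of everything up to and including $\epsilon_t$. So $\epsilon_t$ remains conditionally sub-Gaussian if we also condition on all queries of the block. By the tower property, Lemma~\ref{lem:fit} applies to each of the three samples, and Theorem~\ref{thm:cert} applies with $v=g_S(x)$ after conditioning on $Y_S$.

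There are at most $T$ blocks. All certificates therefore hold except with probability $7T|\cZ|e^{-\ell}=\delta/3$. We assume that they do. In particular $\norm{f(x)-c(x)}\le w(x)$ at all times.

\paragraph{Good blocks} Put $\bar\rho(x)=\rho(x\mid S)+\rho(x\mid S')+\rho(x\mid S'')$. From the end of the block onwards,
\begin{equation}\label{eq:wb}
w(x)\le\zeta(x)+8\sqrt\ell\,\bar\rho(x)\qquad(x\in\cZ).
\end{equation}
Call the block good if $\int\zeta^2d\pi\le8\cE_T/N$ and $\int\bar\rho\,d\pi\le12\cD_T/N$. By Lemma~\ref{lem:fit} and Markov's inequality, this has conditional probability at least $1/2$. So every completed stage contains a good block, except with probability $T2^{-Q}\le\delta/3$. Assume this too.

\paragraph{From average to maximum radius} Fix a completed epoch $e$. Let $\theta_j(\lambda)$ be the average of $w$ over $U_j(\lambda)$ at the end of stage $j$, and let $\theta(\lambda)=\max_j\theta_j(\lambda)$. Apply \eqref{eq:wb} to one good block of each stage. Bound the largest average of $\zeta$ by the square root of the sum over stages of the averages of $\zeta^2$. Bound the largest average of $\bar\rho$ by the sum of these averages. Jensen's inequality then gives
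\begin{equation}\label{eq:theta}
\E_\lambda\theta(\lambda)\le\Theta_e:=\sqrt{8J\cE_T/N_e}+96J\sqrt\ell\,\cD_T/N_e.
\end{equation}

We claim that $w\le2\theta(\lambda)$ on $\cA_e(\lambda)$ at the end of the epoch. Call a point of $\cA_e(\lambda)$ wide if its current radius exceeds $2\theta(\lambda)$. Before stage $J-1$ there are at most $|\cZ|\le2^{J-1}$ wide points. If there are at most $2^j$ before stage $j$, they all lie in $U_j(\lambda)$. Radii never increase, and after the stage their average over $U_j(\lambda)$ is at most $\theta(\lambda)$. So at most $2^{j-1}$ wide points remain. After stage $0$ there are none, proving the claim.

\paragraph{Summing the regret} Let $z^*$ maximize $s_\lambda\circ f$ on $\cZ$. Validity of the balls implies that $z^*$ is never eliminated. For $x\in\cA_{e+1}(\lambda)$, the elimination rule gives
\begin{equation}\label{eq:gap}
s_\lambda(f(z^*))-s_\lambda(f(x))\le2Lw(x)+2Lw(z^*)\le4L\max_{\cA_e(\lambda)}w.
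\end{equation}
Replacing $\cX$ by $\cZ$ costs at most $Lb\sqrt\kappa/T$ per round. By \eqref{eq:theta} and the claim, each round of epoch $e+1$ therefore has $\bar r_t\le8L\Theta_e+Lb\sqrt\kappa/T$. That epoch has at most $6JQN_e$ rounds. The first epoch has at most $3JQ$ rounds, and always $r_t\le r_{\max}:=2Lb\sqrt\kappa$.

Completed epochs satisfy $3JQN_e\le T$. Summing over them,
\begin{align*}
\sum_t\bar r_t&\le(1+6JQ)Lb\sqrt\kappa+48LJQ\sum_eN_e\Theta_e\\
&\le CL\big(J\sqrt{QT\cE_T}+J^2Q\sqrt\ell\log(2T)\,\cD_T\big),
\end{align*}
where we used $b\sqrt\kappa\le\cD_T$. Since $J,Q\le2\ell$, this is the stated bound for $\sum_t\bar r_t$.

Finally, $e^z\le1+2z$ on $[0,1]$, so $\exp(\sum_{s\le t}(r_s-2\bar r_s)/r_{\max})$ is a supermartingale. Hence $R(T)\le2\sum_t\bar r_t+r_{\max}\log(3/\delta)$ except with probability $\delta/3$. \qed

\subsection{Information gain bound (Proof of Corollary~\ref{cor})}

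For $S=(x_1,\dots,x_t)$, take the ridge weights $A=\Gamma_x^\top\Phi_S^\top(G_S+\eta I)^{-1}$ and put $D=\Gamma_x^\top-A\Phi_S$. Expansion gives
\begin{equation}\label{eq:ridge}
DD^\top+\eta AA^\top=\Gamma_t(x,x).
\end{equation}
Write $V_t=\Gamma_{t-1}(x_t,x_t)$ and $V_t^+=\Gamma_t(x_t,x_t)$. The standard Schur complement identities are
\begin{equation}\label{eq:schur}
V_t^+=\eta V_t(V_t+\eta I)^{-1},\qquad\sum_{s\le t}\log\det(I+V_s/\eta)=\log\det(I+G_S/\eta).
\end{equation}
As $z/(1+z)\le\log(1+z)$, they imply $\sum_{t\le T}\tr V_t^+\le2\eta\gamma_{nT}$.

Suppose that $\norm{V_t}\le\eta$. By \eqref{eq:ridge}, the ridge weights for $x_t$ given its predecessors have norm at most one, so they are feasible in \eqref{eq:rho}. Also $V_t\preceq2V_t^+$. If instead $\norm{V_t}>\eta$, then $\norm{V_t^+}>\eta/2$ and we use $A=0$. In both cases
\[
\rho(x_t\mid x_1,\dots,x_{t-1})^2\le2(1+\kappa/\eta)b^2\norm{V_t^+}+2\sigma^2\eta^{-1}\tr V_t^+.
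\]
By Cauchy--Schwarz, $\cD_T^2\le T[2(1+\kappa/\eta)b^2W_T+4\sigma^2\gamma_{nT}]$. Moreover $\rk_\eta(G)\log2\le\log\det(I+G/\eta)$, so $\cE_T\le\eta b^2+3\sigma^2\gamma_{nT}$. Substitute these into Theorem~\ref{thm:regret}. \qed

\subsection{Elimination with ridge estimates (Proof of Proposition~\ref{prop})}

Keep the elimination rule of MT-FC, but let epoch $e$ consist of $N=N_e$ rounds, numbered from one, with ridge regression restarted. Query a maximizer of $w_{t-1}$ on $\cA_e(\lambda_t)$, where
\[
w_t(x)=\min\Big\{b\sqrt\kappa,\ \big(b+\sigma\sqrt{2\ell/\eta}\big)\norm{\Gamma_t(x,x)}^{1/2}+\sigma\sqrt{\tr\Gamma_t(x,x)/\eta}\Big\}.
\]
At the end of the epoch use the radius $w_N(x)$. Centre the ball at zero if this equals $b\sqrt\kappa$, and at the ridge estimate otherwise.

The queries do not use the outputs of the current epoch, so we may condition on them as before. For a $\sigma$-sub-Gaussian vector $E$, \citet{hsu} give $\norm{AE}\le\sigma(\norm A_F+\sqrt{2\ell}\norm A)$ except with probability $e^{-\ell}$. By \eqref{eq:ridge}, all balls are valid except with probability $T|\cZ|e^{-\ell}$.

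The radii decrease with $t$. The supermartingale argument above, now with $e^{-z}\le1-z/2$ on $[0,1]$, shows that except with probability $e^{-\ell}$,
\[
N\,\E_\lambda\max_{\cA_e(\lambda)}w_N\le\sum_{t\le N}\E_\lambda\max_{\cA_e(\lambda)}w_{t-1}\le2\sum_{t\le N}w_{t-1}(x_t)+2\ell b\sqrt\kappa.
\]
By \eqref{eq:schur}, $V_t\preceq(1+\kappa/\eta)V_t^+$. So Cauchy--Schwarz bounds the last sum by
\[
C\sqrt{(1+\kappa/\eta)N[(b^2+\sigma^2\ell/\eta)W_T+\sigma^2\gamma_{nT}]}.
\]
Apply \eqref{eq:gap} to the at most $2N$ rounds of the next epoch, sum over epochs, and pass from $\bar r_t$ to $r_t$ as before. The total failure probability is at most $2T|\cZ|e^{-\ell}+\delta/3\le\delta$. \qed

\section{Mat\'ern kernels: the upper bound in Theorem~\ref{thm:minimax}}

From now on, constants depend only on $k$ and $d$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $B$ corresponding to $\xi_1,\dots,\xi_n$, and let $k_x=k(x,\cdot)$. We use one property of the Mat\'ern kernel: $\cH_k$ is the space of restrictions to $[0,1]^d$ of the Sobolev space $H^{\nu+d/2}(\R^d)$, with an equivalent norm \citep[Chapter 10]{wendland}.

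\begin{lemma}[Eigenvalues for any design]\label{lem:eig}
For any $N$ points, the $j$-th largest eigenvalue of $K=[k(x_s,x_t)]_{s,t\le N}$ is at most $C_0Nj^{-1-p}$.
\end{lemma}

\begin{proof}
Take the minimal-norm extension of $h\in\cH_k$, multiply it by a fixed smooth cutoff equal to one on $[0,1]^d$, and regard it as a function on a larger torus. This is a bounded linear map into the periodic Sobolev space of order $\nu+d/2$. By Cauchy--Schwarz, truncating the Fourier series at frequency $R\ge1$ has uniform error at most $CR^{-\nu}\norm h_k$. The $O(R^d)$ retained coefficients are bounded linear functionals of $h$. So every $k_x$ is within $CR^{-\nu}$ of the span of their representers.

Thus for each integer $m\ge0$ there is a subspace of dimension at most $m$ within squared distance $C(m+1)^{-p}$ of all $k_x$. Projecting onto it writes $K$ as a p.s.d.\ matrix of rank at most $m$ plus a p.s.d.\ matrix of trace at most $CN(m+1)^{-p}$. This trace bounds the sum of the eigenvalues of $K$ after the $m$-th. Take $m=\lfloor j/2\rfloor$. At least $j/2$ terms of that sum are no smaller than the $j$-th eigenvalue.
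\end{proof}

\begin{lemma}[Estimation cost]\label{lem:E}
$\cE_T\le CT\De^2\log(en)$.
\end{lemma}

\begin{proof}
Take $\eta=C_0T\De^2/b^2$. The eigenvalues of $G_S=K\otimes B$ are products of the $j$-th eigenvalue of $K$ and $\xi_i$. If such a product exceeds $\eta$, then $b^2\xi_ij^{-1-p}>\De^2$ by Lemma~\ref{lem:eig}. Definition \eqref{eq:rates} then forces $\sigma^2ij\le T\De^2$. Counting these pairs gives $\sigma^2\rk_\eta(G_S)\le T\De^2\sum_{i\le n}1/i$.
\end{proof}

The detection cost requires a different regularizer for each eigenvector of $B$.

\begin{lemma}[Detection cost]\label{lem:D}
$\cD_T\le C\log^{5/2}(enT)\big(T\Dd+b\sqrt{\xi_1}\max\{1,T^{1-\nu/d}\}\big)$.
\end{lemma}

\begin{proof}
Put $\ell_T=\log_2(2T)$. We first show that any sequence $x_1,\dots,x_N$ with $N\le T$ contains a point whose $\rho$, given its predecessors, is small.

For a power of two $m\le N$, let $\eta_m=Nm^{-1-p}$. Let $\eta_mz_{t,m}$ be the scalar ridge variance at $x_t$ given its predecessors, with regularizer $\eta_m$. By \eqref{eq:schur} and Lemma~\ref{lem:eig},
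\[
\sum_t\log(1+z_{t,m})\le\sum_{j\ge1}\log\big(1+C_0(m/j)^{1+p}\big)\le m\int_0^\infty\log(1+C_0z^{-1-p})\,dz\le C_1m,
\]
with $C_1\ge1$. Use $\min\{1,z\}\le2\log(1+z)$, divide by $m$, and sum over the at most $\ell_T$ values of $m$. Averaging over $t$ produces a single index $t$ such that, for all these $m$,
\[
\min\{1,z_{t,m}\}\le m/(2N'),\qquad\text{where }N'=N/(4C_1\ell_T).
\]
Consequently, for every integer $0\le m\le N'$ there is $a^{(m)}\in\R^{t-1}$ with
\begin{equation}\label{eq:weights}
\norm{a^{(m)}}^2\le m/N'\le1,\qquad\Big\lVert k_{x_t}-\sum_{s<t}a^{(m)}_sk_{x_s}\Big\rVert_k^2\le C\ell_T(m+1)^{-p}.
\end{equation}
Indeed, for $m=0$ take zero. Otherwise round $m$ down to a power of two, take the corresponding ridge weights, and apply \eqref{eq:ridge}.

Let $m_i^*$ be the number of integers $m\ge1$ with $b^2\xi_im^{-p}>\Dd^2$. By \eqref{eq:rates},
\[
b^2\xi_i(m_i^*+1)^{-p}\le\Dd^2,\qquad\sigma^2m_i^*\le T\Dd^2/\sqrt i.
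\]
Set $m_i=\min\{m_i^*,\lfloor N'\rfloor\}$ and $A=\sum_i(a^{(m_i)})^\top\otimes u_iu_i^\top$. Let $D=\Gamma_{x_t}^\top-A\Phi_{(x_1,\dots,x_{t-1})}$. Both $AA^\top$ and $DD^\top$ are diagonal in the basis $(u_i)$. Their $i$-th entries are, respectively, the first squared norm in \eqref{eq:weights} and $\xi_i$ times the second, at $m=m_i$. So $\norm A\le1$, and
\begin{equation}\label{eq:order}
\rho(x_t\mid x_1,\dots,x_{t-1})^2\le C\ell_T\Big(\Dd^2+\frac{b^2\xi_1}{(\lfloor N'\rfloor+1)^{p}}\Big)+\frac{T\Dd^2}{N'}\sqrt{\log(en)}.
\end{equation}

Now take any sequence of length $T$, and consider the terms of the sum defining $\cD_T$. Apply \eqref{eq:order} to the subsequence with the $N$ largest terms. Deleting predecessors cannot decrease $\rho$, so the right side of \eqref{eq:order} bounds the square of the $N$-th largest term. Take square roots and sum over $N$, using $\sum_{N\le T}\sqrt{T/N}\le2T$ and
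\[
\sum_{N\le T}(\lfloor N'\rfloor+1)^{-p/2}\le C\ell_T\sum_{t\le T}t^{-\nu/d}\le C\ell_T^2\max\{1,T^{1-\nu/d}\}.\qedhere
\]
\end{proof}

We have $\kappa=\xi_1$ and $\norm{\Gamma_x-\Gamma_z}=\sqrt{\xi_1}\norm{k_x-k_z}_k$. The map $x\mapsto k_x$ is H\"older continuous by Sobolev embedding. A grid with $\log|\cZ|\le C\log(eT)$ therefore serves for all $n$ and $B$. Apply Theorem~\ref{thm:regret} with $\delta=1/T$, together with Lemmas~\ref{lem:E} and~\ref{lem:D}. The failure event adds at most $2Lb\sqrt{\xi_1}$ to the expected regret. This proves the upper bound. \qed

\section{Mat\'ern kernels: the lower bound in Theorem~\ref{thm:minimax}}

By scaling we may take $L=1$. The noise is $\mathcal N(0,\sigma^2I_n)$. It suffices to bound $R^*(T)$ below by a constant times each of the three terms of $\Psi$. Fix $r\in[n]$ with $\xi_r>0$ and an integer $m\ge1$. Put
\[
M=32m,\qquad N=\lfloor16T/M\rfloor\le T/(2m).
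\]

\subsection{Reduction to testing}

Place $M$ disjoint cubes of side $h=1/\lceil M^{1/d}\rceil$ in $\cX$. In the interior of each, put a rescaled copy $\phi_j$ of a fixed smooth compactly supported bump with values in $[0,1]$ and maximum one. For integers $q\ge0$, disjointness of the supports gives
\[
\Big\lVert\sum_j\alpha_j\phi_j\Big\rVert_{H^q}^2\le C_qh^{d-2q}\sum_j\alpha_j^2.
\]
H\"older's inequality on the Fourier side extends this to $q=\nu+d/2$. For $v_1,\dots,v_M$ in the span of $u_1,\dots,u_r$, the function $f=\sum_j\phi_jv_j$ thus satisfies
\begin{equation}\label{eq:norm}
\norm f_\Gamma^2=\sum_{i\le r}\frac{\norm{\ip f{u_i}}_k^2}{\xi_i}\le\frac{Cm^p}{\xi_r}\sum_j\norm{v_j}^2.
\end{equation}

For a distribution $P$ on $\R^n$, let $P^{(N)}$ be the law of $N$ noisy observations of a single vector drawn from $P$.

\begin{lemma}\label{lem:needle}
Let $s$ be positively homogeneous, let $a>0$, and let $P_0,P_1$ be finitely supported distributions with
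\[
P_0(s\le a/2)=1,\qquad P_1(s\ge a/\sqrt2)\ge1/2,\qquad\TV(P_0^{(N)},P_1^{(N)})\le1/4.
\]
Every algorithm has $\E R(T)\ge Ta/60$ on some $f=\sum_j\phi_jv_j$ with one $v_j$ in the support of $P_1$ and all others in the support of $P_0$.
\end{lemma}

\begin{proof}
First draw all $v_j$ independently from $P_0$. Let $T_j$ count the queries with $\phi_j(x_t)>0$. Some $j$ has $\E T_j\le T/M$, so $T_j\le N$ with probability at least $15/16$. Now draw this $v_j$ from $P_1$ instead.

Both experiments can be simulated from a list of independent noisy observations of $v_j$. Answer a query with $\phi_j(x_t)=\alpha>0$ by $\alpha$ times the next list entry plus independent $\mathcal N(0,(1-\alpha^2)\sigma^2I)$ noise. The event $T_j\le N$ depends only on the first $N$ entries and on independent variables with the same law in both experiments. In the second experiment its probability is therefore at least $11/16$.

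With probability at least $3/16$, both $T_j\le N$ and $s(v_j)\ge a/\sqrt2$. Then at least $T/2$ queries have value at most $a/2$, while the optimum is at least $a/\sqrt2$. The regret is at least $Ta/10$ on this event, and its average over the prior is at least $Ta/60$.
\end{proof}

Let $\cU$ be uniform on the vectors $ar^{-1/2}\sum_{i\le r}\pm u_i$, all of norm $a$. Let $v_+$ denote the coordinatewise positive part of $v$ in the standard basis. Since $\norm{v_+}^2+\norm{(-v)_+}^2=\norm v^2$, every symmetric distribution on vectors of norm $a$ satisfies
\begin{equation}\label{eq:half}
\Pr\big(\norm{v_+}\ge a/\sqrt2\big)\ge1/2.
\end{equation}
We will also use the inequality $\TV\le\frac12\sqrt{\chi^2}$.

\subsection{The detection and noise-free terms}

Take $s(y)=\norm{y_+}$, let $P_0$ be the point mass at zero, and let $P_1=\cU$. For a small constant $c\le1$, put
\[
a^2=c\min\{b^2\xi_rm^{-p},\ \sigma^2m\sqrt r/T\}.
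\]
Only one $v_j$ is nonzero, so \eqref{eq:norm} gives $\norm f_\Gamma\le b$. For independent $v,v'\sim\cU$,
\[
1+\chi^2(P_1^{(N)}\Vert P_0^{(N)})=\E e^{N\ip v{v'}/\sigma^2}=\cosh^r\Big(\frac{Na^2}{r\sigma^2}\Big)\le\exp\Big(\frac{N^2a^4}{2r\sigma^4}\Big)\le e^{1/8}.
\]
Together with \eqref{eq:half}, this verifies the hypotheses of Lemma~\ref{lem:needle}. Maximizing over $r,m$ gives $R^*(T)\ge c'T\Dd$.

If $r=1$ and $m=T$, then $N=0$ and the total variation condition holds for every $a$. Taking $a^2=cb^2\xi_1T^{-p}$ gives $R^*(T)\ge c'b\sqrt{\xi_1}T^{1-\nu/d}$. The same bound with horizon one, applied to the first round, gives $R^*(T)\ge c'b\sqrt{\xi_1}$.

\subsection{The estimation term}

The terms with $r<100$ in the definition of $\De^2$ are at most $10\Dd^2$, so assume $r\ge100$. For a small constant $c\le1/64$, put
\[
a^2=c\min\{b^2\xi_rm^{-1-p},\ \sigma^2mr/T\}.
\]
By \eqref{eq:norm}, $\norm f_\Gamma\le b$ even when all $M$ vectors have norm $a$. We construct a scalarization that is large only on a small part of the support of $\cU$, and noise will hide which vectors belong to that part.

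Draw $H=\lceil e^{r/16}\rceil$ independent vectors $v^1,\dots,v^H$ from $\cU$. Let $q_v$ be the density of $N$ noisy observations of $v$, and let $\bar q=\E_{v\sim\cU}q_v$. By independence and Jensen's inequality,
\begin{align*}
\E\chi^2\Big(\frac1H\sum_iq_{v^i}\,\Big\Vert\,\bar q\Big)&\le\frac1H\E_v\int\frac{q_v^2}{\bar q}\le\frac1H\E_{v,v'}\int\frac{q_v^2}{q_{v'}}\\
&=\frac1H\E e^{N\norm{v-v'}^2/\sigma^2}\le\frac{e^{4Na^2/\sigma^2}}H\le e^{-r/32}.
\end{align*}
Fix vectors for which the divergence is at most $e^{-r/32}$. This choice does not depend on the algorithm. Let $P_1$ be uniform on the list $\pm v^1,\dots,\pm v^H$. Symmetry of $\cU$ and convexity of total variation give $\TV(P_1^{(N)},\cU^{(N)})\le\frac12e^{-r/64}$.

Define
\[
s(y)=\max\big\{\ip{v_+}y/\norm{v_+}:\ v\text{ in the support of }P_1,\ v_+\ne0\big\}.
\]
If $v$ is in the support of $P_1$ and $v_+\ne0$, then $s(v)\ge\norm{v_+}$. So \eqref{eq:half} gives $P_1(s\ge a/\sqrt2)\ge1/2$.

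For a fixed unit vector $z$ and $v\sim\cU$, Hoeffding's inequality gives $\Pr(\ip zv>a/2)\le e^{-r/8}$. Hence $\cU(s>a/2)\le2He^{-r/8}\le4e^{-r/16}$. Let $P_0$ be $\cU$ conditioned on $s\le a/2$. Since $r\ge100$,
\[
\TV(P_0^{(N)},P_1^{(N)})\le4e^{-r/16}+\tfrac12e^{-r/64}<1/4.
\]
Lemma~\ref{lem:needle} applies, and maximizing over $r,m$ gives $R^*(T)\ge c'T\De$.

Both scalarizations used above are convex, $1$-Lipschitz and non-decreasing in each coordinate. To make them strictly monotone, replace $s$ by $(1-\theta)s(y)+\theta n^{-1/2}\sum_iy_i$ with $\theta\in(0,1)$. This is still convex and $1$-Lipschitz, and it changes the regret of any sequence of queries by at most $4\theta Tb\sqrt{\xi_1}$. For sufficiently small $\theta$, at most half of the lower bound is lost. \qed

\end{document}
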